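# THE OPTIMAL APPROXIMATION EXPONENT FOR GENERALIZED CONCAVE MULTIPLICATIVE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the maximization, over a compact convex set, of a polynomial of degree $d$ with nonnegative coefficients in $p$ nonnegative concave functions. For fixed $d$ and $\varepsilon>0$, we give a deterministic outcome-space algorithm with approximation ratio $O(p^{d/4+\varepsilon})$. It runs in polynomial time, given an oracle that approximately maximizes weighted sums of the $p$ functions. The exponent $d/4$ is optimal for every $d\ge2$. This holds unconditionally for methods that use polynomially many outcome-space subproblems. Assuming $\mathrm{FPT}\neq\mathrm{W}[1]$, it also holds for all deterministic polynomial-time algorithms, even for linear functions over an explicit polytope. The algorithm rests on an entropy inequality for conditionally independent copies of a random monomial.

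**Key words:** *generalized multiplicative programming, outcome space, approximation algorithm, entropy, hardness of approximation*

**Mathematics Subject Classification:** *90C26, 90C60, 68W25*

## 1 Introduction

We consider the problem

$$\max\ h(x)=\Phi\big(f_1(x),\dots,f_p(x)\big)\quad\text{s.t.}\quad x\in X, \tag{$MP_X$}$$

where $X$ is a nonempty compact convex set and $f_1,\dots,f_p$ are continuous, concave and nonnegative on $X$. The polynomial $\Phi$ has degree at most $d$ and nonnegative rational coefficients. Thus $h$ is a sum of products of at most $d$ concave functions, and one function may occur in many products. We write $h^*$ for the optimal value. An algorithm has *ratio* $\rho$ if it returns $x\in X$ with $h(x)\ge h^*/\rho$.

For products of two functions, global methods were given by Benson [3], by Ashtiani and Ferreira [1], and by Thang, Kim and Hung [18]. The last paper names the extension to other multiplicative programs as a direction for research. Methods of this kind work in a space of outcomes and reach $X$ through convex subproblems. When $p$ is fixed, approximation schemes are available for polyhedral data [16]. We ask what can be guaranteed with polynomial effort when $p$ grows, and whether leaving the outcome space can improve the exponent of that guarantee.

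Several neighboring problems have been studied. Bellare and Rogaway [2] proved hardness of approximation for polynomial programming over polytopes. Norm maximization was treated in an oracle model by Brieden et al. [6], and with the dimension as parameter by Knauer, König and Werner [14]. Over the Euclidean sphere, Bhattiprolu et al. [5] obtained the ratio $O(p^{d/4-1/2})$ for forms with nonnegative coefficients.

When $X=\{x\in[0,1]^p\mid\sum_ix_i\le k\}$, $f(x)=x$ and $\Phi$ is multilinear, the problem is essentially the densest $k$-subhypergraph problem. Ratios $O(p^{1/4+\varepsilon})$ for $d=2$ and $O(p^{0.698})$ for $d=3$ are proved in [4] and [8]. The log-density method of [4, 9] suggests the exponent $(d-1)/4$ for random instances. We know of no earlier worst-case exponent of the form $d/4+O(1)$, even for this one polytope.

Our results are as follows, for fixed $d\ge2$ and $0<\varepsilon\le1$.

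1. Problem $(MP_X)$ has a deterministic algorithm with ratio $O(p^{d/4+\varepsilon})$ that runs in polynomial time, given a weighted-sum oracle (Theorem 4.2). For linear functions over a rational polytope, linear programming supplies the oracle.
2. A method using polynomially many outcome-space subproblems has ratio $\Omega(p^{d/4}/\log^dp)$, even with randomization and unlimited computation (Theorem 5.1).
3. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no deterministic polynomial-time algorithm has ratio $p^{d/4-\varepsilon}$ for linear functions over an explicit polytope (Theorem 5.3).

The first result is the main one. It is elementary for $d=2$, and its content lies in the case $d\ge3$. It also gives the ratio $O(p^{d/4+\varepsilon})$ for densest $k$-subhypergraphs (Corollary 4.3). The degree of the polynomial running time grows very quickly with $d/\varepsilon$, so the algorithm is not proposed for computation.

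The method draws on several known ideas. Lifting and conditioning come from Sherali and Adams [17] and Lovász and Schrijver [15]. Conditionally independent copies are the device of Zhang and Yeung [19], and here they take the role of the caterpillars in [4]. Our chain of conditionings is modeled on the Harder–Narasimhan filtration [13].

Section 2 passes to the outcome space. Section 3 proves the entropy inequality and constructs a linear relaxation. Section 4 states and analyzes the algorithm. Section 5 gives the hard examples, and Section 6 concludes.

## 2 The Problem in Outcome Space

All logarithms have base 2, $[n]=\{1,\dots,n\}$, and $V=[d]$. After adding the constant function 1 to the list of factors, we may assume that $\Phi$ is homogeneous:

$$\Phi(y)=\sum_{v\in E}c_v\,y_{v_1}\cdots y_{v_d},\qquad E\subseteq[p]^d,\quad c_v>0.$$

Replacing $p$ by $p+1$ affects only constants. Put $f=(f_1,\dots,f_p)$ and

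$$Z=\{y\in\mathbb R^p_+\mid y\le f(x)\text{ for some }x\in X\}.$$

We call such an $x$ a *witness* for $y$. By concavity, a convex combination of witnesses is a witness for the corresponding combination of outcomes. Since $\Phi$ is nondecreasing, $h^*=\max_Z\Phi$.

A *weighted-sum oracle* receives $\xi\in\mathbb Q^p_+$. It returns a rational $y\in Z$, with a witness, such that

$$\langle\xi,y\rangle\ge\tfrac12\max_{z\in Z}\langle\xi,z\rangle .$$

One call amounts to solving a convex program within a factor of two. Running time is measured in terms of $p$ and the encoding lengths of $\Phi$ and of the oracle's answers.

**Proposition 2.1.** *After $p$ oracle calls and a rescaling of the data, we may assume the following.*

i) *$Z\subseteq[0,1]^p$, and we know a point $\bar x\in X$ with $f_w(\bar x)\ge1/(2p)$ for all $w$.*

ii) *For any $\xi\in\mathbb Q_+^p$, one call gives a point $y\in Z\cap\frac1{8p}\mathbb Z^p$, with a witness, such that $\langle\xi,y\rangle\ge\frac14\max_{z\in Z}\langle\xi,z\rangle$.*

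*Proof.* Query the $w$-th unit vector, and obtain $y^w$ with witness $x^w$. If $y^w_w=0$, then $f_w$ vanishes on $X$, and we delete it together with its monomials. If no monomial remains, every feasible point is optimal. For the other indices, divide $f_w$ by $2y^w_w$ and adjust $\Phi$. Then $f_w\le1$ on $X$ and $f_w(x^w)\ge1/2$. The average $\bar x$ of the points $x^w$ satisfies (i).

By (i), the maximum in (ii) is at least $\|\xi\|_1/(2p)$. Rounding the oracle's answer down to the grid loses at most $\|\xi\|_1/(8p)$. This proves (ii). □

We use the Gibbs variational principle in the following form. Here $H$ denotes Shannon entropy.

**Proposition 2.2.** *Let $y\ge0$ with $\Phi(y)>0$, and let $v$ be a random element of $E$. Then*

$$\log\Phi(y)\ge\mathbb E\log c_v+\sum_{j\in V}\mathbb E\log y_{v_j}+H(v).$$

*Equality holds when $v$ has probabilities $c_vy_{v_1}\cdots y_{v_d}/\Phi(y)$.*

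*Proof.* The difference of the two sides is the relative entropy of the law of $v$ with respect to the stated law. □

## 3 Bases of the Algorithm

The relaxation will contain a probability distribution, with entropy function $H$, and a separate set function $a$. In the solution that comes from a single outcome $y$, the two coincide. In general, $H$ may be much larger than $a$. We first show that a suitable conditioning limits the effect of this difference.

### 3.1 An entropy inequality

Fix an integer $N\ge1$, and put $M=(2dN^2+1)^N$. A *chain* is a sequence of finite index sets

$$U_0\subseteq U_1\subseteq\dots\subseteq U_{N-1}\subseteq U_N=U_{N-1}\cup V.$$

The initial chain has $U_0=\dots=U_{N-1}=\emptyset$.

For $0\le i<N$ and $j\in V$, the *move* $(i,j)$ creates a set $C$ of new indices, in bijection with $U_{i+1}$. It then replaces the chain by

$$U'_l=U_l\quad(l<i),\qquad U'_l=U_i\cup C\quad(i\le l<N),\qquad U'_N=U_i\cup C\cup V.$$

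We call $i$ the *level* of the move.

Consider the tree of all sequences of at most $M$ moves from the initial chain. Different edges of this tree use disjoint sets of new indices. Let $I$ consist of $V$ and all these indices. A move at most doubles $|U_N|$, so

$$|I|\le d\,(2dN)^{M+1}.$$

In particular, $I$ depends only on $d$ and $N$.

Let $P$ be the law of a random vector $\zeta\in[p]^I$. Let $a$ be a real function on the subsets of $I$ with $a(\emptyset)=0$. For $B,U\subseteq I$, write

$$H(B|U)=H(\zeta_B\mid\zeta_U),\qquad a(B|U)=a(B\cup U)-a(U).$$

We abbreviate $\{j\}$ to $j$. Both functions obey the chain rule.

Call $(P,a)$ *admissible* if, for every move $(i,j)$ in the tree,

$$(\zeta_{U_i},\zeta_j,\zeta_C)\text{ has the same law as }(\zeta_{U_i},\zeta_j,\zeta_{U_{i+1}}), \tag{3.1}$$

$$a(j|U_i\cup C)=a(j|U_{i+1}),\qquad a(V|U_i\cup C\cup j)=a(V|U_i\cup j). \tag{3.2}$$

The sets $U_i$ and $U_{i+1}$ here belong to the chain before the move. These conditions are linear equations in $(P,a)$.

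**Proposition 3.1.** *Every law of $\zeta_V$ extends to a law $P$ such that $(P,a)$ is admissible for $a(U)=H(\zeta_U)$.*

*Proof.* Process the edges of the tree in order of depth. For each move, draw $\zeta_C$ from the conditional law of $\zeta_{U_{i+1}}$ given $(\zeta_{U_i},\zeta_j)$. Make this draw conditionally independent of all earlier variables. Then (3.1) holds, and it implies the first equation of (3.2), because $U_i\subseteq U_{i+1}$. Conditional independence gives the second equation. □

For $U\subseteq I$, define the *loss*

$$\Delta(U)=a(V)-H(V|U)+\sum_{j\in V}\big(H(j|U)-a(j|U)\big).$$

**Proposition 3.2.** *Let $(P,a)$ be admissible, and suppose that*

$$0\le a(j|U)\le H(j|U)+4\qquad\text{for all }j\in V,\ U\subseteq I. \tag{3.3}$$

*Then some $U\subseteq I$ satisfies*

$$\Delta(U)\le d\Big(\frac14+\frac2N\Big)\log p+8d.$$

*Proof.* Put $\Lambda=\log p+4$, $\delta=\Lambda/N^2$ and $\lambda_i=i/N$. Define

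$$F_i(B|U)=a(B|U)-\lambda_iH(B|U).$$

By (3.3) and the chain rule,

$$0\le a(V|U)\le H(V|U)+4d. \tag{3.4}$$

Hence $|F_i(V|U)|\le d\Lambda$.

*The effect of a move.* Consider a move $(i,j)$. By (3.1) and (3.2),

$$F_i(j|U_i\cup C)=F_i(j|U_{i+1}).$$

Since conditioning cannot increase entropy, (3.2) also gives

$$F_i(V|U_i\cup C\cup j)\ge F_i(V|U_i\cup j).$$

Adding these relations and using the chain rule, we obtain

$$F_i(V|U_i\cup C)-F_i(V|U_i)\ \ge\ F_i(j|U_{i+1})-F_i(j|U_i). \tag{3.5}$$

*Choice of a chain.* Start from the initial chain. Whenever the right side of (3.5) exceeds $\delta$ for some $(i,j)$, make that move.

A move at level $i$ raises $F_i(V|U_i)$ by more than $\delta$, and moves at higher levels leave $U_i$ unchanged. So any stretch with no move below level $i$ contains at most $2dN^2$ moves at level $i$. Let $m_i$ count the moves at levels at most $i$, with $m_{-1}=0$. Then

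$$m_i+1\le(2dN^2+1)(m_{i-1}+1).$$

The process therefore stops after fewer than $M$ moves, and it stays inside the tree. The final chain satisfies

$$F_i(j|U_{i+1})\le F_i(j|U_i)+\delta\qquad(0\le i<N,\ j\in V). \tag{3.6}$$

With $U_{-1}=\emptyset$, it also satisfies

$$F_i(V|U_i)\ge F_i(V|U_{i-1})\qquad(0\le i<N). \tag{3.7}$$

Indeed, (3.7) holds initially. A move at level $i$ leaves the inequalities below $i$ unchanged, increases the left side at $i$, and turns those above $i$ into equalities.

*The joint terms.* Put $A_i=a(V|U_i)$ and $H_i=H(V|U_i)$. Inequality (3.7) says that $a(V)\le A_0$ and

$$A_{i-1}-A_i\le\lambda_i(H_{i-1}-H_i)\qquad(1\le i<N).$$

By (3.4), we also have $A_{N-1}\le H_{N-1}+4d$. Summation gives

$$a(V)\le\frac1N\sum_{i=0}^{N-1}H_i+4d. \tag{3.8}$$

*The single terms.* Fix $j\in V$. Put $e_i=H(j|U_i)$ and $b_i=e_i-a(j|U_i)$. Then $\log p\ge e_0\ge\dots\ge e_N=0$ and $b_N=0$. Inequality (3.6) reads

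$$b_i-b_{i+1}\le(1-\lambda_i)(e_i-e_{i+1})+\delta.$$

Summation by parts gives

$$\begin{aligned}
\frac1N\sum_{i=0}^{N-1}b_i&=\sum_{i=0}^{N-1}\lambda_{i+1}(b_i-b_{i+1})\\
&\le\sum_{i=0}^{N-1}\lambda_{i+1}(1-\lambda_i)(e_i-e_{i+1})+N\delta\\
&\le\Big(\frac14+\frac1N\Big)\log p+\frac\Lambda N .
\end{aligned} \tag{3.9}$$

By (3.8) and (3.9), the average of $\Delta(U_0),\dots,\Delta(U_{N-1})$ is at most the asserted bound. □

The constant $1/4$ thus arises as the maximum of $\lambda(1-\lambda)$.

### 3.2 A linear relaxation

To obtain a linear program, we replace the logarithm by a piecewise linear function. Put $L=\lceil\log p\rceil$ and

$$G(\alpha,\beta)=\min\{\ell\alpha+2^{-\ell}\beta\mid \ell\in\mathbb Z,\ |\ell|\le L\},\qquad\alpha,\beta\ge0.$$

This function is concave, positively homogeneous, and nondecreasing in $\beta$.

**Proposition 3.3.** *For every probability vector $q\in\mathbb R^p$ and every $y\in[0,1]^p$,*

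$$\sum_wq_w\log\frac{y_w}{q_w}\ \le\ \sum_wG(q_w,y_w)\ \le\ \sum_wq_w\log\frac{y_w+1/p}{q_w}+3.$$

*Proof.* The first inequality follows from $\log z\le\ell+2^{-\ell}z$.

For the second, let $z\ge0$. Choose $\ell=\lceil\log z\rceil$ if $2^{-L}\le z\le2^L$. Choose $\ell=-L$ below this range and $\ell=L$ above it. In every case,

$$G(1,z)\le\log(z+2^{-L})+2+2^{-L}z.$$

Apply this with $z=y_w/q_w$, multiply by $q_w$, and note that $2^{-L}q_w\le1/p$. If $q_w=0$, use $G(0,y_w)=2^{-L}y_w$. Summing over $w$ finishes the proof, since $2^{-L}\sum_wy_w\le1$. □

For $u\in[p]^U$, write $P_U(u)=\Pr[\zeta_U=u]$ and $P_{U,j}(u,w)=\Pr[\zeta_U=u,\ \zeta_j=w]$.

Given a nonempty finite set $Y\subseteq Z$, let $(LP(Y))$ be the following problem. Its variables are a number $t$, an admissible pair $(P,a)$ with $\Pr[\zeta_V\in E]=1$, vectors $\psi^{U,u}\in\mathbb R_+^p$, and numbers $\mu^{U,u}_y\ge0$. We maximize $t$ subject to the following constraints, for all $U\subseteq I$, $u\in[p]^U$ and $j\in V$:

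$$\sum_{y\in Y}\mu^{U,u}_y=P_U(u),\qquad \psi^{U,u}\le\sum_{y\in Y}\mu_y^{U,u}\,y, \tag{3.10}$$

$$0\le a(j|U)\le\sum_{u,w}G\big(P_{U,j}(u,w),P_U(u)\big), \tag{3.11}$$

$$t\le\sum_{v\in E}P_V(v)\lfloor\log c_v\rfloor+a(V)+\sum_{j\in V}\Big(\sum_{u,w}G\big(P_{U,j}(u,w),\psi_w^{U,u}\big)-a(j|U)\Big). \tag{3.12}$$

With one auxiliary variable for each occurrence of $G$, this is a linear program. For fixed $d$ and $N$, it has polynomially many variables and constraints in $p$ and $|Y|$. It is feasible by Proposition 3.1, and it is bounded above. Denote its value by $\tau(Y)$.

**Proposition 3.4.** *Let $Y\subseteq Z$ be finite and nonempty.*

i) *If $y\in Y$ and $\Phi(y)>0$, then $\tau(Y)\ge\log\Phi(y)-1$.*

ii) *Consider a feasible solution of $(LP(Y))$ with value $t$, and let $x_y$ be a witness for each $y\in Y$. Whenever $P_U(u)>0$, put*

$$x^{U,u}=\frac12\bar x+\frac12\sum_{y\in Y}\frac{\mu^{U,u}_y}{P_U(u)}\,x_y\in X. \tag{3.13}$$

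*Then one of these points satisfies*

$$\log h(x^{U,u})\ge t-d\Big(\frac14+\frac2N\Big)\log p-13d.$$

*Proof.* i) Give $\zeta_V$ the law that attains equality in Proposition 2.2, and extend it by Proposition 3.1. Put $\mu_y^{U,u}=P_U(u)$ and $\psi^{U,u}=P_U(u)y$, with all other multipliers zero. Then (3.10) holds.

Apply the lower bound of Proposition 3.3 to the conditional law of $\zeta_j$ given $\zeta_U=u$. With the all-ones vector, it gives (3.11). With the vector $y$, it shows that the $j$-th bracket in (3.12) is at least $\mathbb E\log y_{\zeta_j}$. Hence $t=\log\Phi(y)-1$ is feasible.

ii) Constraint (3.11) and Proposition 3.3 imply (3.3). Choose $U$ by Proposition 3.2. For $P_U(u)>0$, define

$$z^u=\frac{\psi^{U,u}}{P_U(u)}+\frac1p\mathbf 1.$$

Concavity and Proposition 2.1(i) give $f(x^{U,u})\ge z^u/4$. Therefore

$$\log h(x^{U,u})\ge\log\Phi(z^u)-2d.$$

Now let $u=\zeta_U$ be random. By (3.12) and Proposition 3.3,

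$$t\le\mathbb E\log c_{\zeta_V}+a(V)+\sum_{j\in V}\Big(\mathbb E\log z^{u}_{\zeta_j}+H(j|U)+3-a(j|U)\Big).$$

Proposition 2.2, applied conditionally on $u$, gives

$$\mathbb E\log\Phi(z^u)\ge\mathbb E\log c_{\zeta_V}+\sum_{j\in V}\mathbb E\log z^u_{\zeta_j}+H(V|U).$$

Combining the last three inequalities, we get $\mathbb E\log h(x^{U,u})\ge t-\Delta(U)-5d$. Some value of $u$ attains at least this average. □

## 4 The Approximation Algorithm

It remains to generate a suitable set $Y$ without knowing an optimal outcome. We use approximate separation in the dual program, as in Carr and Vempala [7].

The points of $Y$ occur only in the columns of the variables $\mu$. Thus the variables of the dual of $(LP(Y))$ do not depend on $Y$. The only dual constraints that depend on $Y$ are

$$\langle\xi^{U,u},y\rangle\le\sigma^{U,u}\qquad(y\in Y), \tag{4.1}$$

where $\sigma^{U,u}$ and $\xi^{U,u}\ge0$ are the multipliers of (3.10). Let $D_\gamma(Y)$ be the set of dual feasible points with objective value at most $\gamma$.

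We use the following *separation routine*. Given a dual point, first check the constraints that do not depend on $Y$, including the bound $\gamma$. Then apply Proposition 2.1(ii) to each $\xi^{U,u}$. Store the resulting point $y$ with its witness, and test (4.1) for it. Return a violated inequality if one is found, and otherwise *accept*.

We also use the following result [12, Section 6.4]. Given a strong separation oracle for a rational polyhedron and a bound on its facet complexity, the ellipsoid method finds a point of the polyhedron or asserts that it is empty. Its running time is polynomial in the dimension and that bound.

**Algorithm for Problem $(MP_X)$**

- *Step 0.* Set $N=\lceil2d/\varepsilon\rceil$. Normalize the data by Proposition 2.1, and put $c_{\max}=\max_vc_v$. Start with $Y=\{0\}$, using $\bar x$ as witness.
- *Step 1.* For each integer $\gamma$ with
$$\log\big(c_{\max}(2p)^{-d}\big)-2d-2\le\gamma\le\log\big(c_{\max}p^d\big),$$
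run the ellipsoid method with the separation routine. Use a facet complexity bound that is valid for all grid points in $[0,1]^p$. Stop the run if a point is accepted. Add all stored outcomes to $Y$.
- *Step 2.* Solve $(LP(Y))$.
- *Step 3.* Among the pairs $(U,u)$ with $P_U(u)>0$, choose one that maximizes $\Phi\big(\psi^{U,u}/P_U(u)+\mathbf 1/p\big)$. Return the point $x^{U,u}$ of (3.13).

**Lemma 4.1.** *Step 1 takes polynomial time and produces a set $Y$ with $\tau(Y)\ge\log h^*-2d-2$.*

*Proof.* Let $Y_0=Z\cap\frac1{8p}\mathbb Z^p$. Until a point is accepted, every answer of the routine is a correct separation for $D_\gamma(Y_0)$. Hence each run has polynomial length. There are $O(d\log(2p))$ runs.

By Proposition 2.1(i), we have $c_{\max}(2p)^{-d}\le h^*\le c_{\max}p^d$. So one of the integers tried satisfies

$$\log h^*-2d-2\le\gamma<\log h^*-2d-1.$$

Let $x^*$ be optimal, and put $y^\circ=f(x^*)/4$. Proposition 3.4(i) gives $\tau(\{y^\circ\})\ge\log h^*-2d-1>\gamma$. By Proposition 2.1(ii), an accepted point would satisfy (4.1) for $y^\circ$. It would then belong to $D_\gamma(\{y^\circ\})$, which is empty by weak duality.

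So the routine can accept no point for this $\gamma$. In particular, $D_\gamma(Y_0)$ is empty, and the run ends by asserting emptiness. All answers in this run are also correct separations for $D_\gamma(Y)$, because their outcomes were stored. Therefore $D_\gamma(Y)$ is empty, and strong duality gives $\tau(Y)>\gamma$. □

**Theorem 4.2.** *Fix $d$ and $0<\varepsilon\le1$. Given a weighted-sum oracle, the algorithm runs in deterministic polynomial time and returns $x\in X$ with*

$$h(x)\ge\frac{h^*}{C_d\,p^{d/4+\varepsilon}},$$

*where $C_d$ depends only on $d$. For rational affine functions that are nonnegative on a rational polytope given by inequalities, no oracle is needed.*

*Proof.* The set $I$ has constant size, and $Y$ has polynomial size by Lemma 4.1. Hence Steps 2 and 3 take polynomial time.

The proof of Proposition 3.4(ii) bounds from below exactly the quantity that Step 3 maximizes. Its conclusion therefore holds for the returned point. With Lemma 4.1, this gives

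$$\log h(x)\ge\log h^*-\Big(\frac d4+\varepsilon\Big)\log p-15d-2.$$

For polyhedral data, the oracle is a linear program. □

**Corollary 4.3.** *Fix $d$ and $\varepsilon>0$. Given a $d$-uniform hypergraph on $p$ vertices and an integer $k\le p$, one can find in deterministic polynomial time a set of $k$ vertices whose number of induced edges is within a factor $O(p^{d/4+\varepsilon})$ of the maximum.*

*Proof.* If $k<4d$, enumerate all sets. Otherwise, apply Theorem 4.2 to $\Phi(x)=\sum_e\prod_{i\in e}x_i$ on $\{x\in[0,1]^p\mid\sum_ix_i\le k\}$. The optimal value is at least the maximum number of induced edges.

Form a random set $S$ by taking each vertex $i$ independently with probability $x_i/2$. Let $e(S)$ count its induced edges, and put

$$R(S)=\sum_{e\subseteq S}\Big(1-\frac{|S\setminus e|}{k+1-d}\Big)=e(S)\,\frac{k+1-|S|}{k+1-d}.$$

Since $\mathbb E|S\setminus e|\le k/2$, we have $\mathbb ER(S)\ge2^{-d}\Phi(x)/3$. The function $R$ is an explicit multilinear polynomial in the indicators of the vertices. The method of conditional expectations therefore finds a set attaining this bound. If $R(S)>0$, then $d\le|S|\le k$ and $e(S)\ge R(S)$. Enlarge $S$ to $k$ vertices. □

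For $d=2$ and $d=3$, the specialized algorithms of [4, 8] are better. For every $d$, the exponent in Corollary 4.3 is within $1/4+\varepsilon$ of the value $(d-1)/4$ suggested by random instances.

## 5 Hard Examples

Let $d\ge2$. In both examples, outcomes are nonnegative square matrices $A$ with $p$ entries, and

$$\Phi(A)=\operatorname{tr}(A^d).$$

This polynomial has nonnegative coefficients. With $\|\cdot\|$ denoting the Euclidean norm of the entries,

$$\Phi(A)\le\|A\|^d,\qquad\Phi(yy^T)=\|y\|^{2d}. \tag{5.1}$$

### 5.1 Examples for outcome-space methods

An *outcome-space query* specifies a concave nondecreasing function $g:\mathbb R^p\to\mathbb R$. The answer consists of a maximizer $x$ of $g\circ f$ on $X$, its outcome $f(x)$, and a supergradient $\xi$ of $g$ at $f(x)$ that is an outer normal to $f(X)$ there.

Weighted sums are such queries. So is the subproblem of [18], which finds a boundary point along a ray together with a cutting hyperplane. It corresponds to a function $g(y)=\min_w(y_w-v_w)/r_w$ with $r>0$.

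The next proof hides one long vector outside a ball, a familiar approach to oracle lower bounds; see [6].

**Theorem 5.1.** *Let $d\ge2$ and $p=q^4$, and let $t\ge2$ be an integer. Consider a randomized algorithm that accesses $X$ and $f$ through fewer than $2^{t-2}$ outcome-space queries. There is an instance on which, with probability at least $3/4$, it fails to return a feasible $x$ with*

$$h(x)>(4t)^d\,p^{-d/4}h^*.$$

*Proof.* Let $y\in\{0,1\}^{[q]\times[q]}$ be the indicator of the graph of a uniformly random map $[q]\to[q]$. Put

$$A=yy^T,\qquad B=\{z\in\mathbb R^p_+\mid\|z\|\le4t\},\qquad X=\operatorname{conv}(B\cup\{A\}).$$

Let $f$ be the identity. By (5.1), $h^*\ge q^d=p^{d/4}$.

For an independent copy $y'$, the variable $\langle y,y'\rangle$ is binomial with mean 1. Its factorial moments are at most 1. So its $r$-th moment is at most the number of partitions of an $r$-set, which is at most $r^r$. For fixed $\xi\ge0$, it follows that

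$$\mathbb E\langle\xi,A\rangle^t\le\|\xi\|^t\,\|\mathbb EA^{\otimes t}\|=\|\xi\|^t\big(\mathbb E\langle y,y'\rangle^{2t}\big)^{1/2}\le(2t\|\xi\|)^t.$$

By Markov's inequality,

$$\Pr\big[\langle\xi,A\rangle>4t\|\xi\|\big]\le2^{-t}. \tag{5.2}$$

Fix the random choices of the algorithm, and run it on the feasible set $B$. Every normal $\xi$ that it receives is nonnegative. The corresponding answer remains correct for $X$ unless the event in (5.2) occurs. We let the oracle for $X$ give the answer for $B$ whenever that answer is correct.

Let $x$ be the output of the run on $B$. If $x\in X$ and $\|x\|>4t$, then $x\ge0$ and $\langle x,A\rangle\ge\|x\|^2>4t\|x\|$. This is one more event of the form (5.2).

With probability at least $3/4$, none of these at most $2^{t-2}$ events occurs. The run on $X$ then has the same output $x$, which is infeasible or satisfies $h(x)\le(4t)^d$. Averaging over the random choices of the algorithm gives a fixed matrix $A$ with the asserted property. □

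Taking $t=O(\log p)$ gives the bound stated in the Introduction.

### 5.2 Examples with explicit linear data

We reduce from Multicolored Clique. An instance is a graph with $k\ge2$ classes of at most $n$ vertices each. The question is whether some clique meets every class. This problem is W[1]-hard with parameter $k$ [11]. The Exponential Time Hypothesis implies $\mathrm{FPT}\ne\mathrm{W}[1]$; see [10].

Fix $0<\varepsilon\le1$, and put $K=\lceil kd/\varepsilon\rceil$. Let $Q$ be the least prime exceeding $\max\{n^{1/K},K^{K+1}\}$. Identify each vertex class with a subset of $\mathbb F_Q^K$.

Consider the space of $K\times K$ arrays $(z_{lm})$ over $\mathbb F_Q$ whose columns are the values at $1,\dots,K$ of polynomials of degree less than $k$. The first $k$ rows can be prescribed arbitrarily. Two distinct possible columns differ in more than $K-k$ positions.

An *observable* is one of the following linear maps on this space:

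- a row;
- a column;
- for $r\in\mathbb F_Q^K$, the map
$$\eta_r(z)=\Big(\sum_{m=1}^Kz_{lm}r_l^{m-1}\Big)_{l\in[K]}.$$

A *local family of order $s$* assigns to each set of at most $s$ observables a probability distribution on their attainable joint values. These distributions must agree under marginalization. In addition, for $l<l'\le k$, rows $l$ and $l'$ must form an edge between classes $l$ and $l'$ with probability one. The local families of a given order form a polytope, possibly empty.

**Lemma 5.2.** *If the graph has no multicolored clique, then every local family of order 4 satisfies*

$$\sum_{r,\sigma\in\mathbb F_Q^K}\Pr[\eta_r=\sigma]^2\le Q^{k+1}.$$

*Proof.* Take two independent samples of the pair formed by $\eta_r$ and column $m$. Let $D_m(r)$ be the probability that they agree in $\eta_r$ and differ in the column. We first show that

$$\sum_\sigma\Pr[\eta_r=\sigma]^2\le\sum_{m=1}^KD_m(r). \tag{5.3}$$

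Suppose that (5.3) fails. Then there is a value $\sigma$ of positive probability such that, conditionally on $\eta_r=\sigma$, the probabilities that two samples of column $m$ differ sum over $m$ to less than 1. Let $\gamma_m$ be the most likely value of column $m$ under this conditioning. The largest probability in a distribution is at least its collision probability. Hence

$$\sum_m\Pr[\text{column }m\ne\gamma_m\mid\eta_r=\sigma]<1.$$

Fix $l<l'\le k$, and use the joint distributions of $\eta_r$, these two rows, and one column at a time. By a union bound, with positive probability both rows equal the corresponding rows of the array $(\gamma_1,\dots,\gamma_K)$. Those two rows therefore form an edge. So the first $k$ rows of this array form a clique, a contradiction. This proves (5.3).

Next we show that, for uniformly random $r$,

$$\mathbb E_rD_m(r)\le(K/Q)^{K-k}. \tag{5.4}$$

Fix distinct column values $\gamma,\gamma'$. Let $g_l(r)$ be the probability that the two samples have columns $\gamma$ and $\gamma'$, respectively, and agree in the first $l$ components of $\eta_r$. By consistency, $g_l$ depends only on $r_1,\dots,r_l$. Clearly $g_l\le g_{l-1}$.

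Suppose that $\gamma$ and $\gamma'$ differ in position $l$. Fix $r_1,\dots,r_{l-1}$ and one completion $r^0$ of these coordinates. The four observables consisting of column $m$, row $l$, $\eta_{r^0}$ and $\eta_r$ have a joint distribution. So $g_l(r)$ can be computed from two independent samples of the first three, whose law does not depend on $r_l$.

When the sampled columns are $\gamma$ and $\gamma'$, the two sampled rows differ in their $m$-th entry. They define distinct polynomials of degree less than $K$, which agree at fewer than $K$ values of $r_l$. Thus

$$\mathbb E_{r_l}g_l\le(K/Q)\,g_{l-1}.$$

There are more than $K-k$ such positions $l$. Hence

$$\mathbb E_rg_K\le(K/Q)^{K-k}\Pr[\text{column }m=\gamma]\Pr[\text{column }m=\gamma'].$$

Summing over $\gamma\ne\gamma'$ gives (5.4).

By (5.3) and (5.4), the sum in the lemma is at most $Q^KK(K/Q)^{K-k}\le K^{K+1}Q^k\le Q^{k+1}$. □

**Theorem 5.3.** *Fix $d\ge2$ and $0<\varepsilon\le1$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, Problem $(MP_X)$ has no deterministic polynomial-time algorithm with ratio $p^{d/4-\varepsilon}$. This holds even when $X$ is an explicit rational polytope and every $f_w$ is linear.*

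*Proof.* Let $X$ be the polytope of local families of order 5. There are $2K+Q^K$ observables, each with at most $Q^K$ values. Attainability of joint values is tested by linear algebra. Hence $X$ can be written down in time $Q^{O(K)}$, which is at most a computable function of $k$ times a fixed polynomial in $n$.

Let the factors be the $p=Q^{4K}$ entries of the matrix

$$A_{(r,\sigma),(r',\sigma')}=\Pr[\eta_r=\sigma,\ \eta_{r'}=\sigma'].$$

They are linear and nonnegative on $X$. Put $h=\operatorname{tr}(A^d)$. Since $d$ is fixed, this polynomial can be written down within a time bound of the same form.

Suppose that there is a clique. Take the array whose first $k$ rows are its vertices. The family concentrated on this array lies in $X$. It has $A=yy^T$, where $y$ is a 0–1 vector with $Q^K$ ones. By (5.1),

$$h^*\ge Q^{Kd}=p^{d/4}.$$

In particular, we may reject the graph if $X$ is empty.

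Suppose that there is no clique. Conditioning a family in $X$ on an event $\eta_r=\sigma$ of positive probability gives a local family of order 4. Apply Lemma 5.2 to each conditioned family, and then to the original one:

$$\|A\|^2\le Q^{k+1}\sum_{r,\sigma}\Pr[\eta_r=\sigma]^2\le Q^{2(k+1)}.$$

By (5.1), $h^*\le Q^{(k+1)d}\le Q^{2K\varepsilon}<p^\varepsilon$.

An algorithm with ratio $p^{d/4-\varepsilon}$ would therefore return a value of at least $p^\varepsilon$ exactly when a clique exists. Multicolored Clique would be fixed-parameter tractable. □

## 6 Conclusions

For sums of products of $d\ge2$ factors drawn from $p$ nonnegative concave functions, with $d$ fixed, the best exponent attainable with polynomially many outcome-space subproblems is $d/4$. It is approached arbitrarily closely in polynomial time using weighted-sum subproblems alone. Unless $\mathrm{FPT}=\mathrm{W}[1]$, an explicit linear description of the decision space does not allow a deterministic polynomial-time algorithm to improve it.

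Two questions remain open. The first is whether the factor $p^\varepsilon$ can be replaced by a power of $\log p$, or at least whether the relaxation can be made much smaller. The second is whether the entropy inequality can be adapted to a cardinality constraint so as to reach the exponent $(d-1)/4$ for densest subhypergraphs.
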